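# Sharp Limits of Score Learning in Multi-Distribution Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A prediction set that must cover each of $K$ source distributions can be formed as the union of the single-source sets. Yang and Jin (2026) shrink this union by learning a shared conformity score. We determine how much any method can gain in this way when the sources are Gaussian, as in their regression working model, and the response has any dimension $d$. If the source covariances are within a factor $\kappa$ of one another, the largest possible ratio between the volume of the union and that of the smallest valid set is $K^{\kappa/(1+\kappa)+o(1)}$. The upper bound is uniform in $d$ and compares sets at exactly the same coverage level. For a common covariance we also find the joint dependence on $K$ and $d$: to first order in the exponent, the ratio is $\big(2/(1+K^{-2/d})\big)^{d/2}$. With unrestricted covariances, the largest ratio is of order $\log K$ in the plane. For a scalar response at 90% coverage it is below $1.41$, whatever the number of sources.

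## 1 Introduction

A model deployed across several hospitals, regions or demographic groups often has to report its uncertainty without knowing where the test point came from. Yang and Jin (2026) address this problem with multi-distribution conformal prediction (MDCP). Taking the maximum of $K$ conformal p-values gives a set that is valid for every source. With standard single-source scores, this set is the union of the usual prediction sets, which we call *naive aggregation*. MDCP instead learns one score for all sources, a weighted sum of their densities. Its authors characterize the optimal weights and report sizeable reductions in set size.

This paper asks how large such reductions can be. Each single-source optimal set is no larger than the multi-source optimum, so the gain over naive aggregation lies between $1$ and $K$. To our knowledge, nothing sharper is known. Two considerations make the Gaussian case the natural one to settle.

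**Deciding whether to learn the score.** MDCP fits Gaussian conditional densities in regression, and learning the weights is its main computational cost. A bound on the gain says how much this step can achieve when the fitted model is right.

**Multivariate responses.** For a vector response, the single-source sets are ellipsoids. In high dimension, two sources that are hard to tell apart can still have ellipsoids with substantially different contents. One may therefore hope for much larger gains than for a scalar response.

The main difficulty is the sensitivity of volume to coverage. In dimension $d$, a fixed change in the coverage level changes the volume by a factor $e^{\Theta(\sqrt d)}$. A bound in terms of $K$ alone can therefore afford almost no slack in coverage.

### 1.1 Preview of Results

The table gives the largest possible gain for $K$ Gaussian sources at a fixed coverage level.

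| Covariances | Dimension | Largest gain |
|---|---|---|
| within a factor $\kappa$ | worst case over $d$ | $K^{\kappa/(1+\kappa)+o(1)}$ |
| equal | $d,K\to\infty$ at any relative rate | $\big(2/(1+K^{-2/d})\big)^{(1+o(1))d/2}$ |
| arbitrary | worst case over $d$ | $K^{1-o(1)}$ |
| arbitrary | $d=2$ | $\Theta(\log K)$ |
| arbitrary | $d=1$, 90% coverage | below $1.41$ |

Our contributions are the following.

- We prove a dimension-free lower bound on the size of every valid set, relative to naive aggregation (Theorem 3.1).
- We construct sources on which max-p aggregation with a shared score attains the exponent in this bound (Theorem 3.2).
- For a common covariance, we show that the construction is extremal for all relative sizes of $d$ and $K$ (Theorem 3.3). The proof rests on an entropy power inequality for dependent noise (Proposition 3.4).
- We treat scalar and planar responses with no restriction on the covariances (Theorem 3.5).

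**Related work.** The closest work is Yang and Jin (2026), who identify the optimal set and compare it with naive aggregation in experiments. Later work studies localized multi-source calibration (Hore et al., 2026) and optimal sets under several coverage constraints (Bhattacharyya et al., 2026). These papers construct valid or optimal sets, whereas we bound what optimality is worth. Our main tool extends a Gaussian convexity theorem of Chen (2023). Appendix A.1 describes the origins of the other techniques.

## 2 The Gain over Naive Aggregation

Fix $\alpha\in(0,1)$ and a covariate value $x$, which we suppress. Under source $k\in[K]$, the response has law $P_k=N(\theta_k,\Sigma_k)$ on $\mathbb R^d$, with density $f_k$. Let $R^2$ be the $(1-\alpha)$-quantile of $\chi^2_d$, and write $|\cdot|$ for volume. By the Neyman–Pearson lemma, the smallest set covering source $k$ is

$$E_k=\{y:(y-\theta_k)^\top\Sigma_k^{-1}(y-\theta_k)\le R^2\}.$$

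Suppose each source uses its own Mahalanobis distance as the score. For $d=1$ this is the variance-adaptive score of Lei et al. (2018). As the calibration samples grow, naive aggregation converges to $U=\bigcup_kE_k$.

The benchmark is the pointwise program of Yang and Jin (2026), in which $I(y)$ is the probability of including $y$:

$$\mathrm{OPT}=\inf\Big\{\int I\,dy:\ 0\le I\le1,\ \int I f_k\,dy\ge1-\alpha\ \text{ for all }k\Big\}.\tag{1}$$

For $K\ge2$ and $\kappa\ge1$, define the largest gain

$$\Gamma(K,d,\kappa)=\sup\big\{|U|/\mathrm{OPT}:\ \text{at most $K$ sources, with }\Sigma_k\preceq\kappa\Sigma_j\text{ for all }j,k\big\}.$$

The means are unrestricted. The case $\kappa=1$ is a common covariance, and $\kappa=\infty$ means arbitrary positive definite covariances.

A bound on $\Gamma$ constrains every procedure at every sample size. Suppose a data-dependent set $\hat C$ has coverage $1-\alpha$ at $x$ under each source. Then $I(y)=\mathbb P(y\in\hat C)$ is feasible in (1), so

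$$\mathbb E|\hat C|\ \ge\ |U|\,/\,\Gamma(K,d,\kappa).\tag{2}$$

Without covariates, this coverage requirement is exactly the uniform validity of MDCP. With covariates it is the conditional version, which the MDCP score is designed to approximate. Appendix A.2 shows that no such bound holds under marginal coverage alone.

Throughout, $c$ and $C$ denote positive constants that depend only on $\alpha$ and, when it is finite, on $\kappa$. We write $\ell=2+\log K$ and $m=\min(d,\log K)$.

## 3 Sharp Bounds on the Gain

### 3.1 A Dimension-Free Bound

We begin with the upper bound, whose proof is in Appendix B.1.

**Theorem 3.1 (Dimension-free bound).** *For all $K\ge2$, $d\ge1$ and $1\le\kappa<\infty$,*

$$\Gamma(K,d,\kappa)\le K^{\kappa/(1+\kappa)}\exp\big(C\sqrt{\ell\log\ell}\big).$$

By (2), no valid method is smaller than naive aggregation by more than this factor. For a common covariance the factor is $K^{1/2+o(1)}$.

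The proof splits $U$ at a level $u$ of a nearly optimal mixture score. Up to factors $K^{o(1)}$, the part above the level has volume at most $\mathrm{OPT}/u$, and each ellipsoid has volume at most $u^{1/\kappa}\,\mathrm{OPT}$ below it. Balancing $1/u$ against $Ku^{1/\kappa}$ gives the exponent.

### 3.2 A Matching Construction

Define

$$M(K,d,\kappa)=\Big(\frac{1+\kappa}{1+\kappa K^{-2/d}}\Big)^{d/2}.$$

**Theorem 3.2 (Construction).** *For all $K\ge2$, $d\ge1$ and $1\le\kappa<\infty$,*

$$\Gamma(K,d,\kappa)\ge M(K,d,\kappa)\,e^{-C\sqrt m}.$$

The proof is in Appendix B.2. Each source is a standard Gaussian that is shifted and stretched along its own random direction. The norm of the response then has the same law under every source, so one centered ball covers them all. Max-p aggregation with the shared score $\|y\|$ converges to this ball. The gain is therefore attained in the large-sample limit by a procedure with finite-sample, distribution-free validity.

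The inequalities $-\log(1-t)\ge t$ and $1-e^{-t}\ge t-t^2/2$ give $\log M\ge\frac{\kappa}{1+\kappa}\big(\log K-\frac{\log^2K}{d}\big)$. Hence Theorems 3.1 and 3.2 yield

$$\sup_d\Gamma(K,d,\kappa)=K^{\kappa/(1+\kappa)+o(1)},$$

and this exponent is reached as soon as $d/\log K\to\infty$. Letting $\kappa$ grow gives $\sup_d\Gamma(K,d,\infty)=K^{1-o(1)}$.

### 3.3 Dependence on the Dimension

For a common covariance, the construction remains extremal when $d$ is comparable to $\log K$ or smaller.

**Theorem 3.3 (Common covariance).** *For all $K\ge2$ and $d\ge1$, we have $\Gamma(K,d,1)\le M(K,d,1)e^{C\sqrt d}$. Moreover,*

$$\Big|\log\Gamma(K,d,1)-\frac d2\log\frac{2}{1+K^{-2/d}}\Big|\le Cm^{2/3}.$$

The main term is of order $m$, so the formula is exact to first order whenever both $d$ and $K$ are large. It interpolates between $2^{d/2}$ for very many sources and $\sqrt K$ in very high dimension. At $d=\log K$, the gain is about $K^{0.283}$.

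The theorem follows from an entropy inequality. Write $\mathrm h$ for differential entropy and $N=e^{2\mathrm h/d}/(2\pi e)$ for the corresponding entropy power, conditional or not.

**Proposition 3.4 (Dependent noise).** *Let $X$ take finitely many values in $\mathbb R^d$. Let $W$ be a bounded random vector, with any dependence on $X$, such that $\mathbb E\|W\|^2\le d$ and $\mathrm h(W\mid X)$ is finite. If $Z$ is standard Gaussian and independent of $X$, then*

$$N(X+W)+N(W\mid X)\le2N(X+Z).$$

We apply it with $X+W$ uniform on $U$ and $X$ the nearest center. Both proofs are in Appendix B.3.

### 3.4 Scalar and Planar Responses

In one and two dimensions, no assumption on the covariances is needed. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and define $z$ by $\bar\Phi(z)=\alpha/2$.

**Theorem 3.5 (Low dimensions).** *Let $K\ge2$.*

*(i) For every $a\in(0,z]$,*

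$$\Gamma(K,1,\infty)\le\frac{\alpha+z\varphi(a)}{\bar\Phi(a)+a\varphi(a)-\alpha/2}.$$

*(ii) $c\log K\le\Gamma(K,2,\infty)\le C\log K$.*

The proof is in Appendix B.4. Taking $a=z$ in (i) gives at most $1+2/z^2$, which tends to $1$ as $\alpha\to0$. At $\alpha=0.1$, taking $a=1.17$ gives less than $1.407$.

Thus, for scalar Gaussian sources at 90% coverage, the optimal set is at most 29% shorter than the naive union. Yang and Jin (2026) report reductions of up to 61.6% in Gaussian regression simulations at this level. Reductions of that size cannot come from solving (1) alone. They must also reflect other effects, such as estimation error in the baseline or an exchange of conditional for marginal coverage.

## 4 Conclusion

For Gaussian sources, score learning gains a small constant factor for a scalar response. In high dimension it can gain a power of $K$, and the exponent is set by how much the covariances differ. Three questions remain open here: the factor $K^{o(1)}$ between Theorems 3.1 and 3.2, the largest gain when $\kappa>1$ and $d=O(\log K)$, and the best constant in Theorem 3.5(i).

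## A Deferred Discussion

### A.1 Related Work

**Gaussian convexity.** Chen (2023) proves that $\lambda^{-1}\log\mathbb Ee^{\lambda F(Z)}$ is convex in $\lambda$ when $F$ is convex. This gives the case $\kappa=1$ of Lemma B.2. We adapt his stochastic control argument to semiconvex $F$, which unequal covariances require. Fernández-Unzueta et al. (2025) compare Rényi divergences of different orders for strongly log-concave laws, whereas our comparison is for Gaussian mixtures.

**Information theory.** Comparing $|U|$ with $\mathrm{OPT}$ resembles comparing minimax regret with minimax redundancy in universal coding. Mourtada (2023) characterizes both for Gaussian location families up to constant factors on the logarithmic scale, which is not enough to identify an exponent. The weaker form $N(X+W)\le2N(X+Z)$ of Proposition 3.4 is a half-bit bound of the kind found in Zamir and Erez (2004). The additional term $N(W\mid X)$ supplies the dependence on $K$. Other entropy inequalities for dependent sums appear in Aras and Courtade (2022) and Bai et al. (2023). Our passage from entropy to volume follows Liu et al. (2020).

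**Maximal functions.** Theorem 3.5 adapts classical harmonic analysis. Part (i) uses the covering argument behind Tauberian estimates for the one-dimensional maximal function (see Hagelstein and Parissis, 2014). Part (ii) combines the theorem of Katz (1999) with a Besicovitch construction in the form used by Keich (1999).

### A.2 Marginal Coverage

With covariates and only marginal coverage, the gain can be of order $K$ even for $d=1$. Let $X\in\{0,1\}$ with $\mathbb P(X=1)=\alpha/2$ under every source. Given $X=0$, let $Y\sim N(0,1)$. Given $X=1$, let $Y\sim N(\theta_k,1)$ with widely separated means. Naive aggregation has expected length at least $\alpha Kz$. A set that is empty at $X=1$ and has coverage $(1-\alpha)/(1-\alpha/2)$ at $X=0$ is marginally valid for every source, and its length does not depend on $K$. This gain comes entirely from giving up a covariate value.

## B Technical Proofs

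Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$ and $\varphi$ its density. Write $B_r$ for the centered ball of radius $r$, and $\varphi(r)$ for the value of $\varphi$ on its boundary. Put $\delta=|B_R|\varphi(R)$, which is twice the $\chi^2_{d+2}$ density at $R^2$. The central limit theorem and Stirling's formula give, for all $d\ge1$ and all intervals $J$,

$$R^2\ge cd,\qquad|R^2-d|\le C\sqrt d,\qquad c\le\delta\sqrt d\le C,\qquad\mathbb P(\chi_d^2\in J)\le\frac{C(1+|J|)}{\sqrt d}.\tag{3}$$

### B.1 Proof of Theorem 3.1

We first state three lemmas, which are proved after the theorem.

**Lemma B.1 (Level sets of mixtures).** *If $q$ is a mixture of at most $K$ Gaussian densities on $\mathbb R^d$, then $|\{q\ge t\}|\le C\ell/(t\sqrt d)$ for all $t>0$.*

Write $D_a(f\|q)=(a-1)^{-1}\log\int f^aq^{1-a}$ for the Rényi divergence.

**Lemma B.2 (Comparison of Rényi divergences).** *Let $f$ be a Gaussian density with covariance $\Sigma$. Let $q$ be a finite mixture of Gaussians whose covariances lie between $\Sigma/\kappa$ and $\kappa\Sigma$. Then for $0<\varepsilon<1/\kappa$,*

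$$D_{1+1/\kappa}(f\|q)\le\frac{1+\kappa}{1-\kappa\varepsilon}\,D_{1-\varepsilon}(f\|q).$$

Volumes are governed by a thin shell around the sphere of radius $R$, whose Gaussian measure vanishes as $d$ grows. The next lemma passes from this shell to the Gaussian measure at a cost independent of $d$. Let

$$\nu(dz)=\delta^{-1}\min\{\varphi(z),\varphi(R)\}\,dz.$$

On $B_R$ this is the uniform probability measure.

**Lemma B.3 (Transfer from the shell).** *Let $H(z)=\sum_{j\le K}w_je^{-Q_j(z)/2}$, where $w_j\ge0$, $\sum_jw_j\le8K^2$, and*

$$Q_j(z)=(z-\mu_j)^\top\Omega_j(z-\mu_j)-\|z\|^2.$$

*Assume that each $\Omega_j$ is symmetric with spectrum in $[1/\kappa,\kappa]$, and that $|\log\det\Omega_j|\le2\log K$. Fix $C_0\ge1$ and $c_0\in(0,1]$. Put $\tau=c_0/K$ and $\mathcal S=\{z:|\log(\|z\|/R)|\le C_0\ell/d\}$. Then for all $u\ge2\tau$,*

$$\nu(\mathcal S\cap\{H\ge u\})\le\tau+C\ell^2\,\gamma(H\ge u/4),$$

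$$\nu(\mathcal S\cap\{H\le u\})\le\tau+C\ell^2\,\gamma(H\le3u),$$

*where $C$ may also depend on $C_0$ and $c_0$.*

#### B.1.1 Proof of Theorem 3.1

Let $V_k=|E_k|$ and $V=\max_kV_k$, so that $V\le\mathrm{OPT}\le KV$. The ellipsoids with $V_k<V/K$ have total volume at most $\mathrm{OPT}$. We set these sources aside, keeping the original values of $K$ and $\mathrm{OPT}$. All indices below refer to the remaining sources. Let $g_k=V_kf_k/\delta$, so that $E_k=\{g_k\ge1\}$.

**Step 1: a nearly optimal mixture score.** Put $\Lambda=8\,\mathrm{OPT}/\delta$. Let $q=\sum_j\pi_jf_j$ maximize the continuous function $\int\min(1,\Lambda q)$ over probability vectors $\pi$, and set $h=\Lambda q$. For any feasible $I$, we have $\min(1,h)\le I+(1-I)h$. Therefore

$$\int\min(1,h)\le\mathrm{OPT}+\Lambda\alpha.$$

The set $\{h=1\}$ is null, because $h$ is analytic and nonconstant. By dominated convergence, the derivative of the objective in the direction $f_k-q$ is $\Lambda\int_{\{h<1\}}(f_k-q)$. This derivative is nonpositive, so for every $k$,

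$$P_k(h<1)\le\int_{\{h<1\}}q\le\Lambda^{-1}\int\min(1,h)\le\alpha+\delta/8.\tag{4}$$

Lemma B.1 and (3) also give

$$|\{h\ge u\}|\le C\ell\,\mathrm{OPT}/u\qquad\text{for all }u>0.\tag{5}$$

**Step 2: the score is large on part of each shell.** Fix $k$ and use the coordinates $y=\theta_k+\Sigma_k^{1/2}z$. Then $P_k$ becomes $\gamma$, $E_k$ becomes $B_R$, and $g_k=\varphi(z)/\varphi(R)=e^{(R^2-\|z\|^2)/2}$. Define

$$H=h/g_k=e^Lq/f_k,\qquad e^L=8\,\mathrm{OPT}/V_k\in[8,8K^2].$$

This function has the form required in Lemma B.3, with $w_j=8\pi_j\mathrm{OPT}/V_j$ and $\Omega_j=\Sigma_k^{1/2}\Sigma_j^{-1}\Sigma_k^{1/2}$. Indeed, $\det\Omega_j=(V_k/V_j)^2$.

The annulus $Re^{-1/d}\le\|z\|\le R$ has Gaussian measure at least $(1-1/e)\delta\ge\delta/2$. Hence $\gamma(\|z\|<Re^{-1/d})\le1-\alpha-\delta/2$, and (4) gives

$$\gamma\big(h\ge1,\ \|z\|\ge Re^{-1/d}\big)\ge3\delta/8.$$

If $\|z\|>Re^{C_0\ell/d}$, then $g_k\le e^{-C_0\ell R^2/d}$. By (5), the part of $\{h\ge1\}$ in this outer region has $P_k$-probability at most

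$$C\ell\,\mathrm{OPT}\cdot\frac{\delta}{V_k}\,e^{-C_0\ell R^2/d}\le C\ell K^2e^{-cC_0\ell}\,\delta.$$

Choose the constant $C_0\ge1$ so that this is at most $\delta/8$. Then the set $\mathcal S\cap\{h\ge1,\ \|z\|\ge Re^{-1/d}\}$ has Gaussian measure at least $\delta/4$.

On this set, $1/g_k\ge e^{-R^2/d}\ge c_1$ for a constant $c_1\in(0,1]$. So $H\ge c_1$ and $d\nu/d\gamma\ge c_1/\delta$ there, which gives $\nu(\mathcal S\cap\{H\ge c_1\})\ge c_1/4$. Applying Lemma B.3 with $c_0=c_1/8$ yields

$$\gamma(H\ge c_1/4)\ge c/\ell^2.\tag{6}$$

**Step 3: the score is rarely small.** Take $\varepsilon=\sqrt{(\log\ell)/\ell}\,/(2\kappa)$. By (6), $\int H^\varepsilon d\gamma\ge c/\ell^2$, so

$$D_{1-\varepsilon}(f_k\|q)\le L+C(\log\ell)/\varepsilon.$$

Since $L\le C\ell$, Lemma B.2 gives $D_{1+1/\kappa}(f_k\|q)\le(1+\kappa)(L+\Delta)$ with $\Delta=C\sqrt{\ell\log\ell}$. Thus

$$\int H^{-1/\kappa}d\gamma=\exp\Big(\frac{D_{1+1/\kappa}(f_k\|q)-L}{\kappa}\Big)\le e^{L+2\Delta}.$$

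By Markov's inequality, $\gamma(H\le3u)\le3u^{1/\kappa}e^{L+2\Delta}$ for every $u>0$.

**Step 4: summing over sources.** Let $u=K^{-\kappa/(1+\kappa)}$, so that $u\ge1/K\ge2\tau$. On $E_k$ we have $H\le h$. Also, $\nu(B_R\setminus\mathcal S)=e^{-C_0\ell}\le1/K$. The second part of Lemma B.3 gives

$$|E_k\cap\{h<u\}|\le V_k\Big(\frac2K+C\ell^2u^{1/\kappa}e^{L+2\Delta}\Big)\le\Big(\frac2K+C\ell^2u^{1/\kappa}e^{2\Delta}\Big)\mathrm{OPT}.$$

Sum over $k$, and add (5) and the ellipsoids set aside. This gives

$$\frac{|U|}{\mathrm{OPT}}\le3+\frac{C\ell}{u}+C\ell^2e^{2\Delta}Ku^{1/\kappa}.$$

Since $1/u=Ku^{1/\kappa}=K^{\kappa/(1+\kappa)}$, the theorem follows. ∎

#### B.1.2 Proof of Lemma B.1

Write $q=\sum_j\pi_jf_j$ with all $\pi_j>0$, and put $x_j=\pi_jf_j/t$. The terms with $x_j<1/(2K)$ sum to at most $1/2$. So on $\{q\ge t\}$,

$$\sum_j\min(1,x_j)\,\mathbf 1\{x_j\ge1/(2K)\}\ge1/2.$$

The integral of the $j$-th term over $\mathbb R^d$ equals

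$$\frac{\pi_j}{t}\,\mathbb E_{f_j}\big[\min(1/x_j,1)\,\mathbf 1\{x_j\ge1/(2K)\}\big].$$

Under $f_j$, the variable $\log x_j$ is a constant minus $\chi_d^2/2$. By (3), the range $[-\log(2K),0]$ contributes at most $C\ell/\sqrt d$ to the expectation. For each integer $i\ge0$, the range $(i,i+1]$ contributes at most $Ce^{-i}/\sqrt d$. Summing over $i$ and $j$ proves the lemma. ∎

#### B.1.3 Proof of Lemma B.2

We may assume that $f$ is standard Gaussian. Put $\eta=\kappa\varepsilon$ and $p=(1-\eta)/(1+\kappa)$. For a function $F$, let $\Psi(\lambda)=\lambda^{-1}\log\int e^{\lambda F}d\gamma$. We first show that

$$\Psi(\varepsilon)\le p\,\Psi(-1/\kappa)+(1-p)\Psi(1)\tag{7}$$

whenever $F$ is Lipschitz and $F(z)+(\kappa-1)\|z\|^2/2$ is convex.

Let $(B_t)$ be a Brownian motion in $\mathbb R^d$. For a progressively measurable process $u$ with $\|u\|_*^2:=\mathbb E\int_0^1\|u_t\|^2dt<\infty$, define

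$$J_\lambda(u)=\mathbb EF\Big(B_1+\int_0^1u_t\,dt\Big)-\frac{\|u\|_*^2}{2\lambda}.$$

For Lipschitz $F$, the formula of Boué and Dupuis (1998) states that $\Psi(\lambda)=\sup_uJ_\lambda(u)$ if $\lambda>0$, and $\Psi(\lambda)=\inf_uJ_\lambda(u)$ if $\lambda<0$. See Chen (2023, Lemma 1) for this form.

Given $u_0$ and $u_1$, define $u_2$ by $u_0=pu_1+(1-p)u_2$, and put $v=u_1-u_2$. Semiconvexity of $F$ and the bound $\mathbb E\|\int_0^1v_t\,dt\|^2\le\|v\|_*^2$ give

$$J_\varepsilon(u_0)\le pJ_{-1/\kappa}(u_1)+(1-p)J_1(u_2)+\mathcal R/2,$$

where

$$\mathcal R=(\kappa-1)p(1-p)\|v\|_*^2-\kappa p\|u_1\|_*^2+(1-p)\|u_2\|_*^2-\|u_0\|_*^2/\varepsilon.$$

Substituting $u_1=u_0+(1-p)v$ and $u_2=u_0-pv$, we obtain

$$-\mathcal R=(1/\varepsilon-\eta)\|u_0\|_*^2+2(1+\kappa)p(1-p)\langle u_0,v\rangle_*+\eta p(1-p)\|v\|_*^2.$$

This quadratic form is nonnegative, because

$$(1+\kappa)^2p(1-p)=(1-\eta)(\kappa+\eta)\le\kappa-\eta^2=\eta(1/\varepsilon-\eta).$$

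So $J_\varepsilon(u_0)\le pJ_{-1/\kappa}(u_1)+(1-p)\Psi(1)$. Taking the supremum over $u_0$ and the infimum over $u_1$ proves (7).

Now let $F=\log(q/f)$. It is the logarithm of a finite sum of exponentials of quadratics. In a suitable orthonormal basis, each quadratic is an affine function plus $\sum_ia_iz_i^2/2$, with $1-\kappa\le a_i\le1-1/\kappa$. Replace each $z_i^2/2$ by the Huber function $\int_0^{|z_i|}\min(t,n)\,dt$, and call the result $F_n$.

Each $F_n$ is Lipschitz. It also has the required semiconvexity, since the logarithm of a sum of exponentials of convex functions is convex. Moreover, $F_n\to F$ pointwise. Both $F_n$ and $-F_n/\kappa$ are bounded above by $A(1+\|z\|)+(1-1/\kappa)\|z\|^2/2$, with $A$ independent of $n$. Dominated convergence therefore extends (7) to $F$.

For this $F$, we have $\Psi(1)=0$, $\Psi(\varepsilon)=-D_{1-\varepsilon}(f\|q)$ and $\Psi(-1/\kappa)=-D_{1+1/\kappa}(f\|q)$. The lemma follows. ∎

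#### B.1.4 Proof of Lemma B.3

We show that $H$ is nearly constant along most short radial segments, and then spread the shell along these segments.

**Radial stability.** Fix $j$ and drop the index. Write $Q(z)=z^\top Az-2b^\top z+\mu^\top\Omega\mu$, with $A=\Omega-\mathrm{Id}$ and $b=\Omega\mu$. Since the spectrum of $\Omega$ lies in $[1/\kappa,\kappa]$,

$$D:=\operatorname{tr}A-\log\det\Omega+\mu^\top\Omega\mu\ \ge\ c\big(\|A\|_F^2+\|b\|^2\big).$$

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that $|z^\top Az-\operatorname{tr}A|\le C(\|A\|_F\sqrt x+\|A\|_{\rm op}x)$ outside a set of Gaussian measure at most $2e^{-x}$. Adding the Gaussian tail bound for $b^\top z$, we find that outside a set of measure at most $4e^{-x}$,

$$|z^\top Az-\operatorname{tr}A|+2|b^\top z|\le C(\sqrt{Dx}+x)\le D/2+Cx.$$

For such $z$, we have $Q(z)\ge D/2-Cx-2\log K$. Also $|\operatorname{tr}A|\le D+2\log K$. Therefore

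$$|z^\top Az|+2|b^\top z|\le3Q(z)+C(x+\log K).$$

Choose $x=C(\ell+\log d)$ so that $4Ke^{-x}\le\tau\delta$. Since $\nu\le\gamma/\delta$, there is a set $\mathcal G$ with $\nu(\mathcal G^c)\le\tau$ on which, for all $j$ and all $t\ge0$,

$$|Q_j(e^{-t}z)-Q_j(z)|\le2t\big(3Q_j(z)+T\big),\qquad T=C(\ell+\log d).$$

Enlarge the constant in $T$ so that $8K^2e^{-T/4}\le\tau$. Put $t_0=\min\{d^{-1/2},1/(16T)\}$. Let $z\in\mathcal G$ and $z'=e^{-t}z$ with $0\le t\le t_0$.

If $Q_j(z)\le T$, then $|Q_j(z')-Q_j(z)|\le1/2$. Otherwise both $Q_j(z)$ and $Q_j(z')$ are at least $T/2$. The terms of the second kind contribute at most $\tau$ to $H$ at either point. Hence

$$H(z')\le2H(z)+\tau\qquad\text{and}\qquad H(z)\le2H(z')+\tau.\tag{8}$$

**Spreading.** Let $0\le t\le t_0$ and $\rho=\max(\|z\|,R)$. By (3),

$$e^{-td}\varphi(e^{-t}z)\ge e^{-td}\varphi(e^{-t}\rho)\ge\varphi(\rho)\exp\big(R^2(t-t^2)-td\big)\ge c\,\varphi(\rho).$$

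Thus $\gamma(e^{-t}\mathcal A)\ge c\delta\,\nu(\mathcal A)$ for every measurable set $\mathcal A$.

Take $\mathcal A=\mathcal S\cap\mathcal G\cap\{H\ge u\}$. By (8), $e^{-t}\mathcal A\subseteq\{H\ge u/4\}$ for $0\le t\le t_0$. Since $\mathcal A\subseteq\mathcal S$, a fixed point belongs to $e^{-t}\mathcal A$ for a set of $t$ of length at most $2C_0\ell/d$. By Fubini's theorem,

$$c\,t_0\delta\,\nu(\mathcal A)\le\int_0^{t_0}\gamma(e^{-t}\mathcal A)\,dt\le\frac{2C_0\ell}{d}\,\gamma(H\ge u/4).$$

Finally, $t_0\delta d\ge c\,t_0\sqrt d\ge c/\ell$, because $\ell+\log d\le2\ell\sqrt d$. This proves the first inequality. The second follows in the same way with $\mathcal A=\mathcal S\cap\mathcal G\cap\{H\le u\}$. ∎

### B.2 Proof of Theorem 3.2

For $d\le2$ the claim follows from $\Gamma\ge1$, so assume $d\ge3$. Put $w=1-K^{-2/d}$, and note that $wd\le2m$. Define positive numbers $u,t,r$ by

$$t=u\sqrt w,\qquad r=\frac t{1+\kappa},\qquad R^2=u^2-t^2+\kappa r^2.$$

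The last equation reads $R^2=u^2\big(1-w+\kappa w/(1+\kappa)^2\big)$. It follows that $u^2\le Cd$, $r^2\le Cm$ and $R^2\ge\kappa r^2$. It also gives

$$\frac{u^2}{R^2+r^2}=\frac{1+\kappa}{1+\kappa K^{-2/d}}.\tag{9}$$

Let $\omega_1,\dots,\omega_K$ be independent uniform unit vectors, and set

$$\theta_k=r\omega_k,\qquad\Sigma_k=\mathrm{Id}+(\kappa-1)\omega_k\omega_k^\top.$$

All these covariances lie between $\mathrm{Id}$ and $\kappa\,\mathrm{Id}$.

**The union is large.** Let $\|y\|=u$ and $s=\omega_k^\top y$. Then $y\in E_k$ if and only if $u^2-s^2+(s-r)^2/\kappa\le R^2$. The left side decreases in $s\ge0$ and equals $R^2$ at $s=t$. So $y\in E_k$ whenever $s\ge t$.

Since $s^2/u^2$ has the $\mathrm{Beta}(\frac12,\frac{d-1}2)$ law, the event $s\ge t$ has probability at least

$$c\sqrt d\int_w^{w+(1-w)/d}x^{-1/2}(1-x)^{(d-3)/2}dx\ \ge\ \frac{c\,(1-w)^{d/2}}{\sqrt{1+wd}}\ \ge\ \frac{c}{K\sqrt m}.$$

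By independence, $y\in U$ with probability at least $c/\sqrt m$. For some choice of the $\omega_k$, the set $U$ therefore contains this fraction of the sphere of radius $u$. Every $E_k$ is convex and contains the origin, because $r^2/\kappa\le R^2$. Hence $|U|\ge c\,|B_u|/\sqrt m$.

**A smaller ball is valid.** Under each source, $\|Y\|^2$ is stochastically dominated by $r^2+\xi+\chi_d^2$. Here $\xi=2r\sqrt\kappa|\zeta|+\kappa\zeta^2$, where $\zeta\sim N(0,1)$ is independent of $\chi_d^2$. With $a=r+1\le C\sqrt d$, we have $\mathbb E\xi^2\le Ca^2$.

Let $F$ be the distribution function of $\chi^2_d$. Its density is at most $C/\sqrt d$ everywhere and at least $c/\sqrt d$ on $[R^2,R^2+a]$. So for $A\ge2$,

$$\sqrt d\,\big(\mathbb EF(R^2+Aa-\xi)-F(R^2)\big)\ge ca\,\mathbb P\big(\xi\le(A-1)a\big)-C\,\mathbb E(\xi-Aa)_+.$$

The probability is at least $1-C/(A-1)^2$, and the last expectation is at most $Ca/A$. The right side is therefore nonnegative for a large constant $A$. Hence the centered ball of squared radius $R^2+r^2+Aa$ covers every source.

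Combining the two estimates with (3) and (9),

$$\frac{|U|}{\mathrm{OPT}}\ge\frac c{\sqrt m}\Big(\frac{u^2}{R^2+r^2}\Big)^{d/2}\exp\Big(-\frac{dAa}{2R^2}\Big)\ge M(K,d,\kappa)\,e^{-C\sqrt m}.\qquad∎$$

### B.3 Proof of Theorem 3.3

We use three published inequalities. In each, $Z$ and $Z'$ are independent standard Gaussians.

- **Reverse hypercontractivity** (Borell, 1982). For $F\ge0$ and $0<s<1$,
$$\mathbb E\log\mathbb E\big[F(\sqrt{1-s}\,Z+\sqrt s\,Z')\mid Z\big]\ge s^{-1}\log\mathbb E\big[F(Z)^s\big].$$
- **Dimensional Talagrand inequality** (Bolley et al., 2018). Any $W$ with finite entropy and second moment can be coupled with $Z$ so that $\mathbb E\,W^\top Z\ge d\sqrt{N(W)}$.
- **Stam's inequality** (Stam, 1959). If $V$ has a smooth density $q$ and finite second moment, then $N(V)\,\mathbb E\|\nabla\log q(V)\|^2\ge d$.

#### B.3.1 Proof of Theorem 3.3

After a linear change of variables, the common covariance is the identity. Let $Y$ be uniform on $U$, let $X$ be the center nearest to $Y$, and let $W=Y-X$. Then $\|W\|\le R$ and $\mathrm h(W\mid X)\ge\mathrm h(Y)-\log K$. Equivalently, $N(W\mid X)\ge K^{-2/d}N(Y)$.

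Put $r=\max(1,R/\sqrt d)$ and apply Proposition 3.4 to $X/r$ and $W/r$. This gives

$$\log|U|=\mathrm h(Y)\le\log M(K,d,1)+\mathrm h(X+rZ).$$

Put $s=1/(2\sqrt d)$ and $T=X+\sqrt{1-s}\,Z$. The mutual information between $X$ and $X+rZ$ is nonincreasing in $r$. Therefore, by (3),

$$\mathrm h(X+rZ)\le\mathrm h(T)+d\log\frac r{\sqrt{1-s}}\le\mathrm h(T)+C\sqrt d.$$

Let $I$ be integrable and feasible in (1), and let $\psi$ be its convolution with $N(0,s\,\mathrm{Id})$. Apply reverse hypercontractivity conditionally on $X$, and use $I^s\ge I$. This gives $\mathbb E\log\psi(T)\ge s^{-1}\log(1-\alpha)$. By Gibbs' inequality,

$$\mathrm h(T)\le\log\int\psi-\mathbb E\log\psi(T)\le\log\int I+C\sqrt d.$$

The three displays prove the first claim.

In the second claim, the lower bound on $\Gamma$ is Theorem 3.2. If $d\le(\log K)^{4/3}$, the upper bound follows from the first claim. Otherwise it follows from Theorem 3.1 and

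$$\log M(K,d,1)=\frac{\log K}2-\frac d2\log\cosh\frac{\log K}d\ \ge\ \frac{\log K}2-\frac{\log^2K}{4d}.\qquad∎$$

#### B.3.2 Proof of Proposition 3.4

Apply the dimensional Talagrand inequality conditionally on each value of $X$, and then Jensen's inequality. We obtain a standard Gaussian $Z_1$, independent of $X$, with

$$\sigma:=\mathbb E\,W^\top Z_1/d\ \ge\ \sqrt{N(W\mid X)}.$$

By Cauchy–Schwarz, $\sigma\le1$, and equality is impossible because $W$ is bounded. Put $\tau=\sqrt{1-\sigma^2}>0$.

Let $Z_2$ be a standard Gaussian independent of everything else. For $a\in[0,1)$ and $b=\sqrt{1-a^2}$, realize $Z$ as $aZ_1+bZ_2$. Write $Y=X+W$ and $V=X+Z$. The law of $(X,V)$ does not depend on $a$.

Let $q$ be the density of $V$, and let $S=\mathbb E[Z\mid V]=-\nabla\log q(V)$. Define $j\in(0,1]$ and $\rho\ge0$ by $\mathbb E\|S\|^2/d=j=1/(1+\rho^2)$. Stam's inequality says that $jN(V)\ge1$. It therefore suffices to prove

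$$N(Y)/N(V)\le2-\sigma^2j.\tag{10}$$

We have $\mathrm h(Y)-\mathrm h(V)=\mathrm h(Y\mid V)-\mathrm h(V\mid Y)$ and $\mathrm h(V\mid Y)\ge\mathrm h(bZ_2)$. Since $S$ is a function of $V$, we also have $\mathrm h(Y\mid V)\le\mathrm h(W-Z+tS/j)$ for every $t$. Gaussians maximize entropy for a given second moment, so

$$\frac{N(Y)}{N(V)}\le\frac{\mathbb E\|W-Z+tS/j\|^2}{d\,b^2}.$$

Work with the inner product $\mathbb E[A^\top B]/d$. The vector $Z^\perp=bZ_1-aZ_2$ is independent of $(X,Z)$, and $Z,Z^\perp$ are orthonormal. Decompose

$$W=\sigma aZ+\sigma bZ^\perp+W',\qquad S=jZ+S'.$$

Both $W'$ and $S'$ are orthogonal to $Z$ and $Z^\perp$. The norm of $W'$ is at most $\tau$, and the norm of $S'$ is $\sqrt{j-j^2}=j\rho$. Hence for $t\ge0$,

$$\frac{N(Y)}{N(V)}\le\frac{(1-t-\sigma a)^2+\sigma^2b^2+(\tau+t\rho)^2}{b^2}.\tag{11}$$

**Case $\rho\ge1$.** Take $t=0$ and $a=\sigma/(1+\tau)$. The right side of (11) equals $1+\tau$. Since $j\le1/2$,

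$$1+\tau+\sigma^2j\le2-(1-\tau)^2/2\le2.$$

**Case $\rho<1$.** Put $\lambda=\rho/(\rho+\tau)$ and $a=\lambda\sigma$. In $\mathbb R^3$, consider

$$y=(\rho+\tau,\sigma,0),\qquad v=(\rho,a,b)=\lambda y+(0,0,b).$$

Then $\|y\|^2=1+\rho^2+2\rho\tau$ and $\|v\|^2=1+\rho^2$. The numerator in (11) is $\|y-(1-t)v\|^2$. It is minimized at $1-t=\lambda\|y\|^2/\|v\|^2$, and this $t$ is nonnegative because $\rho\le1$. The minimum is $b^2\|y\|^2/\|v\|^2$. So the right side of (11) equals $j\|y\|^2$, and

$$j\|y\|^2+\sigma^2j=j\big((\rho+\tau)^2+2\sigma^2\big)\le2j(\rho^2+\tau^2+\sigma^2)=2.$$

This proves (10) in both cases. ∎

### B.4 Proof of Theorem 3.5

Throughout, $I$ is an integrable function that is feasible in (1).

**Part (i).** Fix a source and standardize it, so that its interval is $[-z,z]$. Let $\psi$ equal $\varphi(a)$ on $[-a,z]$ and $\varphi$ elsewhere. Put $b=\bar\Phi(a)+a\varphi(a)-\alpha/2>0$. Since $\varphi\le\psi+(\varphi-\varphi(a))_+$,

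$$\int I\psi\ge1-\alpha-\int(\varphi-\varphi(a))_+=2b,\qquad\int\psi=b+\alpha+z\varphi(a).$$

The nonempty superlevel sets of $\psi$ are intervals containing $[0,z]$. On one of them, the average of $I$ is at least $\beta:=2b/(b+\alpha+z\varphi(a))$. By symmetry, the same holds for an interval containing $[-z,0]$.

Thus $U$ is covered by finitely many intervals on which $I$ has average at least $\beta$. Pass to a minimal subfamily $\{J_i\}$ with the same union. No point lies in more than two of its members, so

$$|U|\le\int I+\sum_i\int_{J_i}(1-I)\le\int I+\frac{1-\beta}\beta\sum_i\int_{J_i}I\le\Big(\frac2\beta-1\Big)\int I.$$

Since $2/\beta-1=(\alpha+z\varphi(a))/b$, this proves (i).

**Part (ii), upper bound.** For a set $\mathcal V$ of at most $K$ directions in the plane, let $\mathcal M_{\mathcal V}F(y)$ be the supremum of the averages of $|F|$ over segments centered at $y$ with direction in $\mathcal V$. Katz (1999) proves that

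$$|\{\mathcal M_{\mathcal V}F>\lambda\}|\le C\lambda^{-2}\log K\int F^2.$$

Let $T_k\supseteq E_k$ be the centered rectangle that extends $A$ standard deviations along each principal axis of source $k$. Choose the constant $A\ge R$ so that $P_k(T_k^c)\le(1-\alpha)/2$. Then $\int_{T_k}If_k\ge(1-\alpha)/2$, so $I$ has average at least $c$ on $T_k$.

Let $v_k$ be the long direction of $T_k$, and choose a coordinate axis at an angle of at least $\pi/4$ from it. For every $y\in T_k$, the rectangle lies in a parallelogram of comparable area, centered at $y$, with sides parallel to $v_k$ and to that axis. Let $F$ be the sum of the horizontal and vertical Hardy–Littlewood maximal functions of $I$, and let $\mathcal V=\{v_k\}$. Then $\mathcal M_{\mathcal V}F\ge c$ on $U$. Since $\int F^2\le C\int I^2\le C\int I$, we obtain $|U|\le C\log K\int I$.

**Part (ii), lower bound.** Let $n=\lfloor\log_2K\rfloor$. For $e\in\{0,1\}^n$, define the affine function

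$$L_e(x)=\sum_{i=1}^ne_i2^{-i}(x-i/n).$$

In dimension two we have $R>z$, so we may fix $z'\in(z,R)$. With independent standard normals $Z_1,Z_2$, let source $e$ be the law of

$$Y_1=\frac12+\frac{Z_1}{2z'},\qquad Y_2=L_e(Y_1)+2^{-n}Z_2.$$

For a large constant $A$, the following set covers every source:

$$\mathcal C=\{y:\ 0\le y_1\le1,\ |y_2-L_e(y_1)|\le A2^{-n}\text{ for some }e\}.$$

Let $y_1\in[(k-1)/n,k/n]$. The first $k$ terms of $L_e(y_1)$ take at most $2^k$ values, and the remaining terms total at most $3\cdot2^{-k}/n$ in absolute value. So the slice of $\mathcal C$ at $y_1$ has length at most $6/n+2A2^{k-n}$. Integrating over $y_1$ gives $\mathrm{OPT}\le(6+4A)/n$.

Now let $x>1$, and suppose that $e$ and $e'$ first differ at position $i$. Then

$$|L_e(x)-L_{e'}(x)|\ge(x-i/n)\Big(2^{-i}-\sum_{j=i+1}^n2^{-j}\Big)\ge(x-1)2^{-n}.$$

Hence the $2^n$ strips

$$\{y:\ 1+2\eta\le y_1\le1+3\eta,\ |y_2-L_e(y_1)|<\eta2^{-n}\}$$

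are disjoint. Choose the constant $\eta>0$ so that $z'^2(1+6\eta)^2+\eta^2\le R^2$. Then each strip lies in the ellipse of its source, so $|U|\ge2\eta^2$. Therefore $|U|/\mathrm{OPT}\ge cn\ge c\log K$. ∎
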